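\documentclass[10pt,journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algpseudocode}
\usepackage{cite}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{theorem}{Theorem}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bc}{\mathbf{c}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\bz}{\mathbf{z}}
\newcommand{\bY}{\mathbf{Y}}
\newcommand{\bW}{\mathbf{W}}
\newcommand{\bV}{\mathbf{V}}
\newcommand{\bI}{\mathbf{I}}
\newcommand{\Hm}{\mathrm{H}}
\newcommand{\Tp}{\mathrm{T}}
\newcommand{\ee}{\mathrm{e}}
\newcommand{\jj}{\mathrm{j}}
\newcommand{\XX}{\mathbb{X}}
\newcommand{\PFA}{P_{\rm FA}}
\newcommand{\PD}{P_{\rm D}}
\DeclareMathOperator{\sinc}{sinc}

\begin{document}

\title{The SNR Limit of End-to-End CFAR Line Spectrum Estimation and Detection}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Enhanced multisnapshot Newtonized orthogonal matching pursuit (EMNOMP) calibrates a continuous-frequency test on pure noise. In simulations with three targets it keeps its false alarm rate and detects a weak target as well as if that target were alone. We determine when any detector can have both properties. The data are $T$ snapshots of $N\to\infty$ samples in white Gaussian noise of known variance, with at most $K$ sinusoids of arbitrary amplitudes. An estimate is a false alarm if it is more than half a bin from every true frequency. Let $J(s)=s-T\ln(1+s/T)$. We prove that the limiting integrated signal-to-noise ratio (SNR) is the smallest $s$ with $J(s)\ge\ln N$ and $J(s)-J(4s/\pi^2)\ge\ln K$. At any fixed margin in dB below it, the worst-case detection probability of every detector is asymptotically at most its worst-case false alarm probability. At any fixed margin above it, a polynomial-time detector succeeds for all $T$ and unlimited dynamic range, provided that the frequencies are separated by a constant number of bins that depends on the margin. For fixed $T$ and such well separated targets, single-target performance is therefore attainable up to $K=N^{1-4/\pi^2}$, and beyond this the unavoidable loss grows to $2.26$ dB. In the latter regime EMNOMP returns a false or duplicate estimate with worst-case probability tending to one. The limit is obtained for every fixed frequency tolerance.
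\end{abstract}

\section{Introduction}

In line spectrum estimation and detection (LSE\&D), a receiver must list the frequencies present in a noisy record without knowing how many there are. Radar and array applications ask for two things: the list should rarely contain a frequency that is not there, and it should contain targets that are as weak as possible.

Newtonized orthogonal matching pursuit \cite{nomp} and its multisnapshot version MNOMP \cite{mnomp} address the first requirement by a constant false alarm rate (CFAR) stopping rule. Jiang, Zhu, Qu and Eldar \cite{emnomp} recently moved this rule from the discrete Fourier transform (DFT) grid to the continuum. Their algorithm, EMNOMP, recovers up to $10\log_{10}(\pi^2/4)\approx3.92$ dB of signal-to-noise ratio (SNR). As in earlier analyses of the continuous generalized likelihood ratio test (GLRT) \cite{davies,worsley,develter}, the threshold is derived for data that contain only noise. For several targets, \cite{emnomp} counts an estimate as false when it is more than half a bin from every true frequency. Simulations with three targets then show an end-to-end CFAR property, together with the detection probability of an isolated target. It is natural to ask how far these two observations extend, and whether another algorithm could do better.

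Existing multitarget guarantees do not settle this. Atomic norm methods bound the total spurious amplitude \cite{tang}, or return one estimate per target when every amplitude exceeds a sufficiently large multiple of the noise level \cite{litang}. Greedy methods have been analyzed in terms of separation and dynamic range \cite{han}. Subspace methods attain optimal error rates up to constants \cite{gmusic}, and so do tests for a sinusoid in the presence of nuisance sinusoids of known frequencies \cite{juditsky}. Overestimation of the model order is studied in \cite{nadler}, and false discoveries on a fixed grid in \cite{scheidt}. To our knowledge, no sharp SNR limit is available for gridless detection among many targets, some of which may be too weak to detect.

This paper gives that limit. The contributions are as follows.
\begin{itemize}
\item Theorem~\ref{thm:converse} is a lower bound on the SNR required by any detector. Its cause is that, among many weak targets, noise makes a few look like stronger targets at a displaced frequency. The factor $4/\pi^2$ that gives the gain of EMNOMP also determines when this happens.
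\item Theorem~\ref{thm:achieve} shows that a polynomial-time detector, the guarded GLRT, comes within any prescribed margin of the bound. It needs a separation of a constant number of bins, depending on the margin and the tolerance. The number of snapshots and the amplitudes are arbitrary, and the number of targets may be proportional to $N$.
\item Propositions~\ref{prop:notcfar} and~\ref{prop:wall} compare the limit with MNOMP and EMNOMP. Their stopping rule gives false or duplicate estimates in dense scenes, and with many snapshots its SNR loss can be unbounded.
\end{itemize}

The form of the result is inspired by phase diagrams for sparse detection \cite{ingster,donoho} and for variable selection with correlated predictors \cite{jijin,jzz}, where confusion between neighboring variables also moves the boundary. The lower bound uses the truncated second moment method of that literature. The detector combines norm-constrained adaptive beamforming \cite{cox} with spatial smoothing \cite{shan}. Data-driven filters that avoid frequency estimation were used for denoising in \cite{harchaoui}.

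\section{Problem Setup and a Brief Review of EMNOMP}

We measure frequency in DFT bins, so that $x\in\mathbb{R}/N\mathbb{Z}$ corresponds to the angular frequency $2\pi x/N$, and $|x-y|$ is the wrap-around distance. The $T$ snapshots are the columns of
\begin{align}\label{model}
\bY=\sum_k \bu(x_k)\bc_k^{\Tp}+\bW\in\mathbb{C}^{N\times T},
\end{align}
where $\bu(x)=N^{-1/2}(\ee^{\jj2\pi nx/N})_{n=0}^{N-1}$ and $\bc_k\in\mathbb{C}^T\setminus\{\mathbf 0\}$. The noise variance is known and scaled to one, so $\bW$ has independent $\mathcal{CN}(0,1)$ entries. Then $\|\bc_k\|^2$ is the integrated SNR of target $k$, as in \cite{emnomp}. We write $\mathcal S(K,D)$ for the set of scenes with at most $K$ targets whose frequencies are pairwise at least $D$ bins apart. The amplitudes are unrestricted, and $1\le K\le N$.

A detector maps $\bY$ to a finite set of frequency estimates, possibly using randomization. Fix a tolerance $\delta>0$; the choice in \cite{emnomp} is $\delta=1/2$. An estimate is a \emph{false alarm} if it is more than $\delta$ from every $x_k$. Target $k$ is \emph{detected} if some estimate is within $\delta$ of $x_k$, and it is \emph{duplicated} if two are. Define
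\begin{align}
\PFA&=\sup_{\mathcal S(K,D)}\Pr(\text{some false alarm}),\\
\PD(s)&=\inf_{\mathcal S(K,D)}\ \inf_{k:\|\bc_k\|^2\ge s}\Pr(\text{target $k$ is detected}).
\end{align}
End-to-end CFAR at level $\alpha$ means $\PFA\le\alpha$.

MNOMP and EMNOMP add one frequency at a time, refine the frequencies, and refit the amplitudes by least squares. Let $\boldsymbol\Pi$ be the projection onto the orthogonal complement of the estimated steering vectors. The algorithms stop when
\begin{align}\label{stop}
\|\bu(x)^{\Hm}\boldsymbol\Pi\bY\|^2\le\tau/2
\end{align}
for all integers $x$ (MNOMP) or for all $x$ (EMNOMP). At nominal level $\alpha$, the EMNOMP threshold is the root $\tau\ge2T-1$ of
\begin{align}\label{tauE}
\sqrt{\frac{N^2-1}{12}}\,\frac{\sqrt{2\pi}\,\tau^{T-1/2}\ee^{-\tau/2}}{2^{T-1}\Gamma(T)}=\alpha .
\end{align}

For $s\ge0$ and $0\le r<1$, put
\begin{align}
J(s)=s-T\ln(1+s/T),\quad J_r(s)=J(s)-J(rs),
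\end{align}
and
\begin{align}\label{sstar}
s_\star(r)=\min\{s:\ J(s)\ge\ln N,\ J_r(s)\ge\ln K\}.
\end{align}
By Stirling's formula, \eqref{tauE} gives $J(\tau/2-T)\sim\ln N$ for fixed $\alpha$. Thus $s_\star(0)=J^{-1}(\ln N)$ is, to first order, the SNR at which the detection probability predicted in \cite{emnomp} rises to one. We call it the \emph{single-target limit}. The limit for many targets will be $s_\star(\rho^2)$, where
\begin{align}
\rho=\max_{|x|\ge\delta}|\sinc x|,\qquad \sinc x=\frac{\sin\pi x}{\pi x}.
\end{align}
For $\delta=1/2$ we have $\rho^2=4/\pi^2$.

\begin{lemma}\label{lem:J}
For $0\le r\le r'<1$, $a\ge1$ and $s\ge0$,
\begin{gather}
aJ_r(s)\le J_r(as)\le a^2J_r(s),\label{J1}\\
\frac{1-r'}{1-r}J_r(s)\le J_{r'}(s)\le J_r(s),\label{J2}\\
\frac{(1-r)s^2}{2(T+s)}\le J_r(s)\le\frac{(1-r)s^2}{T+s}.\label{J3}
\end{gather}
Consequently $s_\star(r')\le\frac{1-r}{1-r'}s_\star(r)$ and, with $C_r$ depending only on $r$,
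\begin{align}\label{size}
1\le \frac{s_\star(r)}{\max\{\ln N,\sqrt{T\ln N}\}}\le C_r .
\end{align}
\end{lemma}
\begin{proof}
We have $J_r(s)=\int_r^1 ts^2/(T+ts)\,{\rm d}t$. Replacing $s$ by $as$ multiplies the integrand by a factor in $[a,a^2]$. The integrand increases with $t$ and lies between $ts^2/(T+s)$ and $s^2/(T+s)$. This proves \eqref{J1}--\eqref{J3}, and the first two give the comparison of $s_\star(r')$ with $s_\star(r)$. One constraint in \eqref{sstar} holds with equality, so $\ln N\le s_\star^2/(T+s_\star)\le2\ln N/(1-r)$. This gives \eqref{size}.
\end{proof}

\section{The SNR Limit and its Comparison with EMNOMP}

\subsection{A Lower Bound for Every Detector}

The bound depends on how well targets outside a reported interval can imitate a target inside it. Let $e_\lambda(t)=\ee^{\jj2\pi\lambda t}\in L^2[0,1]$. A \emph{pattern} is a finite $D$-separated set $\Lambda\subset\mathbb R$. Let $r(\Lambda)$ be the squared norm of the projection of $e_0$ onto the span of $\{e_\lambda:\lambda\in\Lambda\}$. We call $r\in[0,1)$ an \emph{imitation level} if, for every $y\in[-\delta,\delta]$, some pattern disjoint from $[y-\delta,y+\delta]$ has $r(\Lambda)\ge r$.

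Every $r<\rho^2$ is an imitation level, for every $D$. Indeed, choose $\lambda>\delta$ with $\sinc^2\lambda\ge r$, and use $\{\lambda\}$ for $y\le0$ and $\{-\lambda\}$ for $y\ge0$.

\begin{theorem}\label{thm:converse}
Fix $\delta,D>0$ and $\eta\in(0,1)$. Let $r=\rho^2$, or let $r$ be any imitation level. For arbitrary sequences $T=T_N$ and $K=K_N$, every sequence of detectors satisfies
\begin{align}
\limsup_{N\to\infty}\big[\PD\big((1-\eta)s_\star(r)\big)-\PFA\big]\le0 .
\end{align}
\end{theorem}
\begin{proof}
By Lemma~\ref{lem:J}, the case $r=\rho^2$ follows from a slightly smaller $r$ and a smaller $\eta$. So let $r$ be an imitation level, and write $s_\star=s_\star(r)$ and $s'=(1-\eta/2)s_\star$. Passing to subsequences, we may assume that either $T=o(\ln N)$ or $\ln N=O(T)$. We may also assume that either $J(s_\star)>\ln N$ for all $N$ or $J(s_\star)=\ln N$ for all $N$.

Suppose first that $J(s_\star)>\ln N$. Then $J_r(s_\star)=\ln K$, and \eqref{J1} and \eqref{J2} give
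\begin{align}\label{klbound}
J_r(s')\le(1-\eta/2)\ln K,\quad \ln K\ge(1-r)\ln N .
\end{align}
By compactness there are patterns $\Lambda_1,\dots,\Lambda_p$, with $r_\ell=r(\Lambda_\ell)\ge r$ and $0\notin\Lambda_\ell$, such that every $y\in[-\delta,\delta]$ is more than $\delta$ from one of them. Let $\Lambda_*=\{0\}\cup\Lambda_1\cup\dots\cup\Lambda_p$.

\emph{Step 1: independent sites.} Fix an integer $m\ge1$ and put $M=\lfloor K^{1-\eta/4}\rfloor$. Consider the $mM$ sites $z_i=i\lfloor N/(mM)\rfloor$, divided into $m$ blocks of $M$ sites. Let $\bV$ have columns $\bu(z_i+\lambda)$, $\lambda\in\Lambda_*$. Within one site, their Gram matrix converges to that of $(e_\lambda)_{\lambda\in\Lambda_*}$, which is positive definite. Since $|\bu(x)^{\Hm}\bu(y)|\le1/(2|x-y|)$, the entries between different sites have absolute row sums $O(N^{-\eta/4}\ln N)$. Hence
\begin{align}
\bV^{\Hm}\bV\preceq(1+\zeta)\bV_0^{\Hm}\bV_0,\qquad\zeta=\zeta_N\to0 .
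\end{align}
Here $\bV_0$ is block diagonal, and each of its square blocks has the columns $e_\lambda$, written in an orthonormal basis of their span.

The matrix $\boldsymbol\Phi=(1+\zeta)^{-1/2}\bV\bV_0^{-1}$ is therefore a contraction. Let $\mathbf Z=\sqrt{1+\zeta}\,\bV_0\mathbf C+\bW_0$ for an amplitude matrix $\mathbf C$. If $\bW_0$ and $\bW_1$ are independent standard noises, then
\begin{align}
\boldsymbol\Phi\mathbf Z+(\bI-\boldsymbol\Phi\boldsymbol\Phi^{\Hm})^{1/2}\bW_1
\end{align}
has the law of $\bV\mathbf C+\bW$. Thus $\bY$ can be generated, without knowledge of $\mathbf C$, from site observations $\mathbf Z_i$ whose noises are independent.

\emph{Step 2: one site.} Let $v_\ell$ be the projection of $e_0$ associated with $\Lambda_\ell$. Under the law $P_0$, the signal in $\mathbf Z_i$ is $e_0\bc^{\Tp}$, which is one target at $z_i$. Under $P_\ell$, $\ell\ge1$, it is $v_\ell\bc^{\Tp}$, which is a set of targets in $z_i+\Lambda_\ell$. If $T=o(\ln N)$, let $\bc$ be fixed with $\|\bc\|^2=s'$. Otherwise let $\bc\sim\mathcal{CN}(\mathbf 0,(s'/T)\bI)$, independently across sites. In both cases the target under $P_0$ has SNR $\|\bc\|^2/(1+\zeta)\ge(1-\eta)s_\star$ with probability tending to one.

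Consider $\ln({\rm d}P_0/{\rm d}P_\ell)$ under $P_0$. In the first case $s'=O(\ln N)$ by \eqref{size}. The variance is $2(1-r_\ell)s'$, and the mean is
\begin{align}
(1-r_\ell)s'&\le J_{r_\ell}(s')+T\ln(1+s'/T)\notag\\
&=J_{r_\ell}(s')+o(\ln N).
\end{align}
In the second case the columns of $\mathbf Z_i$ are independent Gaussian vectors. Their covariance is $\boldsymbol\Sigma_0=\bI+(s'/T)e_0e_0^{\Hm}$ under $P_0$ and $\boldsymbol\Sigma_\ell=\bI+(s'/T)v_\ell v_\ell^{\Hm}$ under $P_\ell$. Since $v_\ell^{\Hm}e_0=\|v_\ell\|^2=r_\ell$, the mean is
\begin{align}
T\operatorname{tr}(\boldsymbol\Sigma_\ell^{-1}\boldsymbol\Sigma_0-\bI)-T\ln\det(\boldsymbol\Sigma_\ell^{-1}\boldsymbol\Sigma_0)=J_{r_\ell}(s').
\end{align}
The variance is $T\operatorname{tr}[(\boldsymbol\Sigma_\ell^{-1}\boldsymbol\Sigma_0-\bI)^2]\le4s'^2/T=O(\ln N)$. In both cases, $J_{r_\ell}\le J_r$, \eqref{klbound} and Chebyshev's inequality give
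\begin{align}\label{trunc}
P_0\big({\rm d}P_0/{\rm d}P_\ell\le K^{1-\eta/3}\big)\to1 .
\end{align}

\emph{Step 3: two close mixtures.} Give the sites independent uniform labels $\ell_i\in\{1,\dots,p\}$. Under $\mathbb P$, site $i$ has law $P_{\ell_i}$. Under $\mathbb P'$, one uniformly chosen site in each block is \emph{planted}, meaning that its law is changed to $P_0$. For large $N$, all resulting scenes belong to $\mathcal S(K,D)$, because $mM|\Lambda_*|\le K$.

Given the labels, the likelihood ratio of one block is $M^{-1}\sum_iX_i$, where the $X_i=({\rm d}P_0/{\rm d}P_{\ell_i})(\mathbf Z_i)$ are independent with mean one under $\mathbb P$. Replace $X_i$ by zero when it exceeds $K^{1-\eta/3}$. By \eqref{trunc}, this changes the average by $o(1)$ in $L^1(\mathbb P)$. The truncated average has variance at most $K^{1-\eta/3}/M\to0$. So the likelihood ratio tends to one in $L^1(\mathbb P)$, uniformly in the labels. As $m$ is fixed, the joint laws of the labels and $\bY$ satisfy
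\begin{align}\label{tv}
\|\mathbb P-\mathbb P'\|_{\rm TV}\to0 .
\end{align}

\emph{Step 4: detections become false alarms.} Let $\mathcal A$ be the event that some estimate is more than $\delta$ from $\bigcup_i(z_i+\Lambda_{\ell_i})$. Then $\mathbb P(\mathcal A)\le\PFA$. Write $\PD=\PD((1-\eta)s_\star)$. Under $\mathbb P'$, the number $n\le m$ of detected planted targets has mean at least $m(\PD-o(1))$. The labels of the planted sites are independent of the data. For each detected planted target, its label therefore makes $\mathcal A$ occur with conditional probability at least $1/p$, independently of the other planted labels. By concavity in $n$,
\begin{align}
\mathbb P'(\mathcal A)&\ge\mathbb E'\big[1-(1-1/p)^n\big]\notag\\
&\ge\big[1-(1-1/p)^m\big]\PD-o(1).
\end{align}
Apply \eqref{tv}, let $N\to\infty$, and then let $m\to\infty$.

Finally, suppose that $J(s_\star)=\ln N$. Repeat the argument with $m=p=1$, the empty pattern, $r=0$, and $N$ in place of $K$ in \eqref{klbound}, \eqref{trunc} and the definition of $M$. Now $\mathbb P$ is pure noise, $\mathbb P'$ has one target, and every detection implies $\mathcal A$.
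\end{proof}

Closer spacing raises the bound.

\begin{proposition}\label{prop:close}
Let $\delta=1/2$ and let $D\ge1$ be an integer. Every nonnegative $r<[D\sin(\pi/(2D))]^{-2}$ is an imitation level.
\end{proposition}
\begin{proof}
By symmetry let $y\in[0,1/2]$, and let $\xi>0$ be small. For $D\ge2$, take a long finite piece of $\lambda+D\mathbb Z$ with $\lambda=y-1/2-\xi$. Its exponentials are orthonormal, and
\begin{align}
\sum_{i\in\mathbb Z}\sinc^2(\lambda+Di)=\frac{\sin^2\pi\lambda}{D^2\sin^2(\pi\lambda/D)} .
\end{align}
The right side decreases in $|\lambda|\in(0,1)$, and $|\lambda|\le1/2+\xi$. For $D=1$, take the points $y\pm(1/2+\xi+i)$ with $0\le i\le I$. Letting $\xi\to0$ and then $I\to\infty$, Parseval's identity gives $r(\Lambda)\to1$.
\end{proof}

The level in Proposition~\ref{prop:close} exceeds $4/\pi^2$ for every $D$. A detector that approaches $s_\star(4/\pi^2)$ for all $K$ must therefore ask for a separation that grows as its margin shrinks. For $D=1$ and $K\ge N^\beta$ with $\beta>0$, \eqref{J1} and \eqref{J3} give $s_\star(r)^2/s_\star(0)^2\ge\beta/(2-2r)$ for every $r<1$. In that case no fixed number of dB above the single-target limit is enough.

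\subsection{The Guarded GLRT Algorithm}

We describe filters by their frequency responses. Let $\mathcal P_L$ be the space of functions $H(x)=\sum_{n<L}h_n\ee^{\jj2\pi nx/N}$. For $H\in\mathcal P_N$, put $\bY[H]=\sqrt N\sum_nh_n\mathbf y_n\in\mathbb C^T$, where $\mathbf y_n^{\Tp}$ is row $n$ of $\bY$. Then
\begin{align}\label{filter}
\bY[H]=\sum_kH(x_k)\bc_k+\bW[H].
\end{align}
Here $\bW[H]=\sum_iH(i)\mathbf n_i$ with independent $\mathbf n_i\sim\mathcal{CN}(\mathbf 0,\bI_T)$, and from now on $i$ runs over the integer bins. Let $\langle H,H'\rangle=\sum_iH(i)\overline{H'(i)}$. The associated norm satisfies $\|H\|^2=N\sum_n|h_n|^2$, so it is translation invariant. Also let $\|H\|_1=\sum_i|H(i)|$. The \emph{excess energy} at the filter output is
\begin{align}
Q(H)=\|\bY[H]\|^2-T\|H\|^2 .
\end{align}

The Dirichlet kernel $d_L(x)=L^{-1}\sum_{n<L}\ee^{\jj2\pi nx/N}$ satisfies $\|d_L\|^2=N/L$ and
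\begin{align}\label{dirichlet}
|d_L(x)|\le\min\Big\{1,\frac{N}{2L|x|}\Big\},\quad|d_L'(x)|\le\frac{\pi(L-1)}{N}.
\end{align}
The matched filter at $x$ is $U_x=d_N(\cdot-x)$. We have $\|U_x\|=1$, $\|U_x-U_y\|\le2\pi|x-y|$ and $\langle H,U_x\rangle=H(x)$. In particular $|H(x)|\le\|H\|$ and $H=\sum_iH(i)U_i$.

The algorithm has two small parameters $\varepsilon\le\xi$, which depend only on $\delta$ and on the margin $\eta$. Let $\XX$ be the grid of all multiples of $1/\lceil1/\xi\rceil$, and let $L=\lceil\xi^2N\rceil$. Define
\begin{gather}
F_x=d_L(\cdot-x),\quad G=d_L\,d_{N-2L+2},\quad G_y=G(\cdot-y),\notag\\
\mathcal B_x=\{F\in\mathcal P_L:\|F-F_x\|\le\varepsilon\}.
\end{gather}
Then $FG_y\in\mathcal P_N$ for every $F\in\mathcal P_L$. The short filter $F$ removes the other targets, and $G_y$ is a slightly tapered matched filter. The thresholds are built from
\begin{align}
s=s_\star(\rho^2),\qquad\kappa=1-(1-\eta/20)(1-\rho^2).
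\end{align}

\begin{algorithm}[t]
\caption{Guarded GLRT}\label{alg}
\begin{algorithmic}[1]
\State \textbf{Input:} $\bY$, $K$, $\delta$, $\eta$
\For{each candidate $x\in\XX$}
\State \textbf{Prefilter:} find $F\in\mathcal B_x$ minimizing $\sum_iQ(FG_i)$.
\State $E_x(y)\gets Q(FG_y)$ for all $y\in\XX$
\State \textbf{Energy test:} $E_x(x)\ge(1+\eta/2)s$
\State \textbf{Shape test:} $E_x(y)\le\kappa E_x(x)$ for all $y\in\XX$ with $|y-x|\ge\delta$
\State Accept $x$ if both tests are passed.
\EndFor
\State \textbf{Return:} a maximal set of accepted candidates that are pairwise more than $2\delta$ apart.
\end{algorithmic}
\end{algorithm}

The procedure is given in Algorithm~\ref{alg}. For $\delta=1/2$, the shape test asks a peak to fall by nearly $3.92$ dB within half a bin, as the peak of a single sinusoid does. The prefilter minimizes a Hermitian form over a ball. This trust-region problem is solvable in polynomial time even when the form is indefinite \cite{more}. The form does not depend on $x$, so one eigendecomposition serves all candidates, each of which needs one scalar equation. The proof below needs the minimum only to additive accuracy $\varepsilon s$.

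\subsection{Analysis of the Guarded GLRT}

Let $Q_k(H)=\|H(x_k)\bc_k+\bW[H]\|^2-T\|H\|^2$ be the excess energy that would be seen if target $k$ were alone. The index $k=0$, with $\bc_0=\mathbf 0$, stands for pure noise. The next lemma explains the second condition in \eqref{sstar}.

\begin{lemma}\label{lem:shape}
For all $x$, $x_k$, $\bc_k$, $t>0$ and $0<r<1$,
\begin{gather}
\Pr\big(Q_0(U_x)\ge t\big)\le\ee^{-J(t)},\label{ch1}\\
\Pr\big(Q_k(U_x)\ge t,\ Q_k(U_{x_k})\le rQ_k(U_x)\big)\le\ee^{-J_r(t)}.\label{ch2}
\end{gather}
\end{lemma}
\begin{proof}
Inequality \eqref{ch1} is the Chernoff bound for a gamma variable. For \eqref{ch2}, put $\bz_1=\bc_k+\bW[U_{x_k}]$ and $g=|U_x(x_k)|^2$. The output of $U_x$ is $\bz=U_x(x_k)\bz_1+\mathbf n$, where $\mathbf n\sim\mathcal{CN}(\mathbf 0,(1-g)\bI)$ is independent of $\bz_1$. Condition on $\bz_1$ and set $t'=\max\{t,Q_k(U_{x_k})/r\}$. Then $\|\bz_1\|^2\le T+rt'$, and the event implies $\|\bz\|^2\ge T+t'$. For $\theta=t'/(T+t')$,
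\begin{align}
\ln\mathbb E\big[\ee^{\theta\|\bz\|^2}\,\big|\,\bz_1\big]=T\ln\frac{T+t'}{T+gt'}+\frac{gt'\|\bz_1\|^2}{T+gt'} .
\end{align}
The conditional probability is thus at most $\exp(-J(t')+\psi(gt'))$, where
\begin{align}
\psi(a)=\frac{a(T+rt')}{T+a}-T\ln(1+a/T).
\end{align}
Since $\psi'(a)=T(rt'-a)/(T+a)^2$, we have $\psi\le\psi(rt')=J(rt')$. Finally, $J_r(t')\ge J_r(t)$.
\end{proof}

\begin{theorem}\label{thm:achieve}
For every $\delta>0$ and $\eta\in(0,1)$ there are constants $\xi,\varepsilon,D_0,N_0,C_0$, depending only on $\delta$ and $\eta$, with the following property. For all $N\ge N_0$, $T\ge1$, $1\le K\le N$ and $D\ge D_0$, Algorithm~\ref{alg} satisfies
\begin{gather}
\PFA\le N^{-\eta(1-\rho^2)/10},\label{mainfa}\\
\PD\big((1+\eta)s_\star(\rho^2)\big)\ge1-C_0/\ln N.\label{mainpd}
\end{gather}
The bound \eqref{mainfa} still holds if duplicates are counted as false alarms.
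\end{theorem}

\begin{proof}
We choose $\xi$ small, then $\varepsilon$ small, then $D_0$ large, and finally $N_0$ large. In particular $\xi\le\delta$ and $D_0>\max\{4\delta,2/\xi,1/\varepsilon\}$. The letter $C$ denotes absolute constants, and $C_\xi$ denotes constants that depend only on $\xi$. Fix a scene.

\emph{Step 1: the filters.} We have $\|G\|^2\le N/(N-2L+2)\le1+4\xi^2$. Both $G_y$ and $F_yG_y$ equal one at $y$ and have norm at most $\|G\|$. If $H(y)=1$, then $\|H-U_y\|^2=\|H\|^2-1$. So $\|G\|\ge1$, and both filters are within $2\xi$ of $U_y$. By \eqref{dirichlet}, $\sup|F_x-F_y|\le\pi\xi^2|x-y|$. Hence
\begin{align}\label{close}
\|F_xG_y-U_z\|\le C\xi\quad\text{if }|x-y|\le2/\xi,\ |y-z|\le\xi .
\end{align}
Also $|G(x)|\le\min\{1,1/|x|,C_\xi/x^2\}$. All targets except the one nearest to $y$ are at least $D/2$ from $y$. Therefore, for every $y$,
\begin{align}\label{tails}
\sum_{l\text{ not nearest to }y}|G(x_l-y)|\le C_\xi/D^2\le\xi .
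\end{align}

\emph{Step 2: a uniform noise bound.} Put
\begin{align}
q(H,H')&=\bW[H']^{\Hm}\bW[H]-T\langle H,H'\rangle,\notag\\
w_k(H)&=\bc_k^{\Hm}\bW[H]/\|\bc_k\|.
\end{align}
Let $\mathcal H$ consist of the filters $U_z$, $F_xG_y$ and $F_xG_y-U_z$, where $x,y\in\XX$ and $z$ is a grid point or a true frequency. This family is not random, and it has at most $N^4$ members. Define
\begin{align}
\|H\|_*=\inf\Big\{\sum_n|a_n|\|H_n\|:H=\sum_na_nH_n,\ H_n\in\mathcal H\Big\}.
\end{align}
Then $\|H\|\le\|H\|_*\le\|H\|_1$, and $\|H\|_*=\|H\|$ on $\mathcal H$.

For filters of unit norm, $q(H,H')$ is a sum of $T$ independent centered products of standard complex Gaussian variables, and $w_k(H)\sim\mathcal{CN}(0,1)$. Apply Bernstein's inequality, \eqref{size} and a union bound over $\mathcal H$ and $k$, and then extend by linearity. With probability at least $1-1/N$,
\begin{align}\label{good}
|q(H,H')|\le Cs\|H\|_*\|H'\|_*,\quad|w_k(H)|\le C\sqrt s\|H\|_*
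\end{align}
for all $H,H'\in\mathcal P_N$ and all $k$. This covers filters chosen from the data. We work on this event.

Expanding the square gives
\begin{align}\label{expand}
Q_k(H)={}&|H(x_k)|^2\|\bc_k\|^2+q(H,H)\notag\\
&+2\|\bc_k\|\Re\{\overline{H(x_k)}w_k(H)\}.
\end{align}
By \eqref{good},
\begin{multline}\label{lip}
|Q_k(H)-Q_k(H')|\\
\le C(\|\bc_k\|^2+s)\|H-H'\|_*(\|H\|_*+\|H'\|_*).
\end{multline}
With the leakage $\mu=\sum_{l\ne k}|H(x_l)|\|\bc_l\|$, we also have
\begin{align}\label{leak}
|Q(H)-Q_k(H)|\le\mu\big(\mu+2|H(x_k)|\|\bc_k\|+C\sqrt s\|H\|_*\big).
\end{align}
Both inequalities hold for $k=0$ as well. For $x,y\in\XX$ and $F\in\mathcal B_x$, the Cauchy--Schwarz inequality gives
\begin{align}\label{ball}
\|FG_y-F_xG_y\|_*\le\|F-F_x\|\|G\|\le2\varepsilon .
\end{align}
In particular $\|FG_y\|_*\le3$.

\emph{Step 3: false alarms.} Suppose that an accepted candidate $x$ is more than $\delta$ from every target. Let $F$ be its prefilter, and put
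\begin{align}
E=E_x(x),\quad b_l=|F(x_l)|\|\bc_l\|,\quad b=\max_lb_l ,
\end{align}
with $b=0$ for an empty scene. For each $l$ choose $y_l\in\XX$ with $|y_l-x_l|\le\xi$ and $|y_l-x|\ge\delta$. If $l$ attains the maximum, then \eqref{tails}, \eqref{good}, \eqref{expand} and \eqref{leak} give
\begin{align}
E_x(y_l)\ge(1-C\xi)b^2-Cb\sqrt s-Cs .
\end{align}
The shape test gives $E_x(y_l)\le E$, and the energy test gives $s\le E$. Hence
\begin{align}\label{bbound}
b^2\le CE .
\end{align}
This is where the dynamic range drops out. Set
\begin{align}
s_1=(1+\eta/4)s,\quad\kappa_1=1-(1-\eta/10)(1-\rho^2)>\kappa .
\end{align}

Suppose first that no target is within $1/\xi$ of $x$. The leakage of all targets into $FG_x$ is then at most $2\xi b$. By \eqref{close} and \eqref{lip}--\eqref{ball} with $k=0$, together with \eqref{bbound},
\begin{align}\label{bad1}
Q_0(U_x)\ge(1-C\xi)E\ge s_1 .
\end{align}

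Otherwise some target $k$ has $|x_k-x|\le1/\xi$. It is the nearest target to both $x$ and $y_k$. Since $|F(x_k)|\ge1-\pi\xi-\varepsilon\ge1/2$, \eqref{bbound} gives $\|\bc_k\|^2\le CE$. By \eqref{close} and \eqref{ball}, the filters $FG_x$ and $FG_{y_k}$ are within $C\xi$ of $U_x$ and $U_{x_k}$, respectively, in $\|\cdot\|_*$. The leakage of the other targets into each is at most $\xi b$. Hence \eqref{lip} and \eqref{leak} give
\begin{align}
Q_k(U_x)&\ge(1-C\xi)E\ge s_1,\notag\\
Q_k(U_{x_k})&\le(\kappa+C\xi)E\le\kappa_1Q_k(U_x).\label{bad2}
\end{align}

The outer inequalities in \eqref{bad1} and \eqref{bad2} do not involve $F$. There are at most $C_\xi N$ choices of $x$ in the first case and $C_\xi K$ choices of $(k,x)$ in the second. By Lemma~\ref{lem:shape}, the probability that any candidate is wrongly accepted is at most
\begin{align}\label{union}
N^{-1}+C_\xi N\ee^{-J(s_1)}+C_\xi K\ee^{-J_{\kappa_1}(s_1)} .
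\end{align}
Lemma~\ref{lem:J} gives $J(s_1)\ge(1+\eta/4)\ln N$. It also gives $J_{\rho^2}(s)\ge(1-\rho^2)\ln N$ and
\begin{align}
J_{\kappa_1}(s_1)&\ge(1+\eta/4)(1-\eta/10)J_{\rho^2}(s)\notag\\
&\ge\ln K+\tfrac{\eta}{8}(1-\rho^2)\ln N .
\end{align}
So \eqref{union} implies \eqref{mainfa}. If no candidate is wrongly accepted, then, since $D>4\delta$, the last line of the algorithm keeps exactly one estimate for each target that has an accepted candidate within $\delta$.

\emph{Step 4: the prefilter removes the other targets.} Let $S=\|\bc_k\|^2\ge(1+\eta)s$. Let $x\in\XX$ be nearest to $x_k$, let $F$ be its prefilter, and put $b_l=|F(x_l)|\|\bc_l\|$ and $B^2=\sum_{l\ne k}b_l^2$. We show that
\begin{align}\label{Bbound}
B^2\le C_\xi\varepsilon S\le\xi^2S .
\end{align}

The Montgomery--Vaughan inequality \cite{mv} gives, for $D$-separated frequencies and all complex $a_l$,
\begin{align}
\sum_{n<L}\Big|\sum_la_l\ee^{\jj2\pi nx_l/N}\Big|^2\ge(L-N/D)\sum_l|a_l|^2 .
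\end{align}
Here $L-N/D\ge L/2$. So any values at these frequencies are interpolated by an element of $\mathcal P_L$ whose squared norm is at most $2N/L$ times the sum of their squared moduli. By \eqref{dirichlet}, $\sum_{l\ne k}|F_x(x_l)|^2\le C_\xi/D^2$. For large $D_0$ there is therefore $F^\circ\in\mathcal B_x$ that vanishes at every $x_l$ with $l\ne k$.

Define $R(F)=\sum_i[Q(FG_i)-Q_k(FG_i)]$, so that $R(F^\circ)=0$. Young's inequality gives
\begin{align}\label{young}
\sum_i\|HG_i\|_1^2\le\|G\|_1^2\|H\|^2\le C_\xi\|H\|^2,\quad H\in\mathcal P_L .
\end{align}
Moreover $\|F-F^\circ\|\le2\varepsilon$ and $\|F\|,\|F^\circ\|\le C_\xi$. By the optimality of $F$, \eqref{lip}, \eqref{young} and the Cauchy--Schwarz inequality,
\begin{align}\label{Rup}
R(F)\le\sum_i\big[Q_k(F^\circ G_i)-Q_k(FG_i)\big]\le C_\xi\varepsilon S .
\end{align}

For a lower bound, let $\bv_i=\sum_{l\ne k}F(x_l)G(x_l-i)\bc_l$. Then
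\begin{align}\label{Rthree}
R(F)={}&\sum_i\|\bv_i\|^2+2\Re\sum_iF(x_k)G(x_k-i)\bv_i^{\Hm}\bc_k\notag\\
&+2\Re\sum_i\bv_i^{\Hm}\bW[FG_i].
\end{align}
The kernel $A(y,z)=\sum_i|G(y-i)G(z-i)|$ satisfies
\begin{align}
A(y,y)=\|G\|^2\ge1,\qquad A(y,z)\le\frac{C_\xi}{1+|y-z|^2}.
\end{align}
By diagonal dominance, the first term of \eqref{Rthree} is at least $B^2/2$. The second is at most $C_\xi D^{-2}B\sqrt S$ in modulus. By \eqref{good} and $\|\cdot\|_*\le\|\cdot\|_1$, the third is at most
\begin{align}
C\sqrt s\sum_{l\ne k}b_l\varphi_l,\qquad\varphi_l=\sum_iA(x_l,i)|F(i)|,
\end{align}
in modulus. Split $|F|\le|F_x|+|F-F_x|$. The first part contributes at most $C_\xi/|x_l-x|$ to $\varphi_l$. By the Schur test, the second contributes a sequence of Euclidean norm at most $C_\xi\varepsilon$. Since $1/D\le\varepsilon$, we obtain $\sum_{l\ne k}\varphi_l^2\le C_\xi\varepsilon^2$. Altogether
\begin{align}
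R(F)\ge B^2/2-C_\xi\varepsilon B\sqrt S .
\end{align}
With \eqref{Rup}, this proves \eqref{Bbound} for small $\varepsilon$.

\emph{Step 5: detection.} By \eqref{tails} and \eqref{Bbound}, the leakage of the other targets into any $FG_y$ is at most $2\xi\sqrt S$. Then \eqref{lip}--\eqref{ball} give
\begin{align}
|E_x(y)-Q_k(F_xG_y)|\le C\xi S,\qquad y\in\XX .
\end{align}
The filters $H_y=F_xG_y$ are not random, and
\begin{align}
\sum_{y\in\XX}\|H_y\|^2=\lceil1/\xi\rceil\|F_x\|^2\|G\|^2\le C_\xi .
\end{align}
The centered variables $q(H_y,H_y)$ and $w_k(H_y)$ have variances $T\|H_y\|^4$ and $\|H_y\|^2$. By Chebyshev's inequality and \eqref{size}, with probability at least $1-C_\xi/\ln N$ their moduli are at most $\xi s$ and $\xi\sqrt s$ for all $y\in\XX$. Since $|H_y(x_k)-d_N(x-y)|\le C\xi$, \eqref{expand} then gives
\begin{align}
\big|E_x(y)-|d_N(x-y)|^2S\big|\le C\xi S,\qquad y\in\XX .
\end{align}
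Finally, $\sup_{|z|\ge\delta}|d_N(z)|\to\rho$, and $\rho^2<\kappa$. For small $\xi$ and large $N$, the candidate $x$ passes both tests. Together with Step~3, this proves \eqref{mainpd}.
\end{proof}

\subsection{Comparison with MNOMP and EMNOMP}

Theorems~\ref{thm:converse} and~\ref{thm:achieve} identify $s_\star(\rho^2)$ as the SNR limit for well separated scenes. It equals the single-target limit exactly when $K\le N^{\beta_c}$, where
\begin{align}\label{betac}
\beta_c=1-\frac{J(\rho^2s_\star(0))}{\ln N}\in[1-\rho^2,\,1-\rho^4].
\end{align}
The inclusion follows from \eqref{J1}. For $K=N^\beta$, the ratio of the two limits is asymptotically
\begin{align}\label{loss}
\frac{s_\star(\rho^2)}{s_\star(0)}\sim
\begin{cases}
\max\{1,\beta/(1-\rho^2)\},&T\ll\ln N,\\
\max\{1,\sqrt{\beta/(1-\rho^4)}\},&T\gg\ln N.
\end{cases}
\end{align}
When $\beta$ exceeds $\beta_c$ by a fixed amount, no algorithm can combine end-to-end CFAR with single-target detection performance. For fixed $T$ we can say how MNOMP and EMNOMP fail.

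\begin{proposition}\label{prop:notcfar}
Fix $T$, $D$, $\delta=1/2$ and $\beta\in(1-4/\pi^2,1]$, and let $K\ge N^\beta$. Consider any detector whose output satisfies \eqref{stop} at all integers $x$, with $\tau/2\le(1+o(1))\ln N$. The supremum over $\mathcal S(K,D)$ of its probability of a false alarm or a duplicate tends to one.
\end{proposition}
\begin{proof}
Choose $\lambda>1/2$ with $r=\sinc^2\lambda>1-\beta$. Use the construction of Theorem~\ref{thm:converse} with the patterns $\{\lambda\}$ and $\{-\lambda\}$. By \eqref{J3}, $s_\star(r)\ge\beta\ln N/(1-r)$. For small $\eta$, we thus have $\liminf s'/\ln N>1$ and $J(s_\star(r))>\ln N$ for large $N$.

Let $\mathcal C$ be the event that every estimate is within $\delta$ of some $z_i+\Lambda_{\ell_i}$, with at most one estimate for each $i$. Under $\mathbb P$, this is the event that there is no false alarm and no duplicate. Under $\mathbb P'$, with probability tending to one, $\sup_x\|\bu(x)^{\Hm}\bY\|\le\ln^2N$ and $\|\bu(z_i)^{\Hm}\bY\|^2=(1+o(1))s'$ at each planted site.

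Suppose that these bounds and $\mathcal C$ hold, and that a planted site $i$ has no estimate. The estimates lie at distinct other sites, so their Gram matrix is diagonally dominant. The projection of $\bu(z_i)$ onto their span thus has coefficients of total modulus $O(N^{-\eta/4}\ln N)$. It follows that $\|\bu(z_i)^{\Hm}\boldsymbol\Pi\bY\|^2=(1+o(1))s'$. This contradicts \eqref{stop} at the integer $z_i$.

So each planted site has exactly one estimate. That estimate determines the label of the site, because the intervals of radius $\delta$ around $z_i\pm\lambda$ are disjoint. The planted labels are independent of the data, and hence $\mathbb P'(\mathcal C)\le2^{-m}+o(1)$. By \eqref{tv} the same holds under $\mathbb P$, and $m$ is arbitrary.
\end{proof}

Proposition~\ref{prop:notcfar} applies to MNOMP and EMNOMP at every fixed nominal level. It also covers the implementation of EMNOMP by an oversampled grid and Newton steps, as long as a step is kept only when it does not lower the statistic. It does not conflict with the simulations in \cite{emnomp}, which have three targets.

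A different loss appears when there are many snapshots.

\begin{proposition}\label{prop:wall}
Fix $N$ and two frequencies $x_1,x_2$ whose difference is not an integer, and suppose that both have been extracted exactly. There is $w>0$ with the following property. If the scene has one further target, with $\|\bc_3\|^2\le wT$, and if $\tau/2\ge(1-o(1))T$, then \eqref{stop} holds for all $x$ with probability tending to one as $T\to\infty$.
\end{proposition}
\begin{proof}
No $\bu(x)$ is orthogonal to both $\bu(x_1)$ and $\bu(x_2)$, since $x-x_1$ and $x-x_2$ would both be integers. By compactness, $\|\boldsymbol\Pi\bu(x)\|^2\le1-2w$ for some $w>0$ and all $x$. Therefore
\begin{multline}
\|\bu(x)^{\Hm}\boldsymbol\Pi\bY\|^2\le\|\bc_3\|^2+(1-2w)T\\
+2\|\bW\bar\bc_3\|+\|\bW\bW^{\Hm}-T\bI\| .
\end{multline}
The last two terms are of order $\sqrt T$ in probability, so the right side is at most $(1-w+o(1))T$.
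\end{proof}

In this situation the residual test needs an integrated SNR of order $T$. The guarded GLRT needs order $\sqrt{T\ln N}$, by \eqref{size}. For $N\ge N_0$ and separation at least $D_0$, its gain over the residual test thus grows without bound in $T$. The reason is that \eqref{stop} compares the residual with the noise energy before projection, whereas $Q$ subtracts the noise energy of the filter actually used.

\section{Numerical Evaluation}

Table~\ref{tab} evaluates \eqref{sstar} and \eqref{betac} for the half-bin tolerance. The last column is $10\log_{10}[s_\star(\rho^2)/s_\star(0)]$ when $\ln K\sim\ln N$. The entries are values of the asymptotic formulas, and no simulation is involved.

\begin{table}[h]
\centering
\caption{The SNR limit for $\delta=1/2$.}\label{tab}
\begin{tabular}{cccc}
\hline
$T/\ln N$&Single-target limit&$\beta_c$&Largest loss\\
\hline
$\to0$&$\ln N$&$0.595$&$2.26$ dB\\
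$1$&$2.15\ln N$&$0.756$&$0.88$ dB\\
$10$&$5.16\ln N$&$0.808$&$0.54$ dB\\
$\to\infty$&$\sqrt{2T\ln N}$&$0.836$&$0.39$ dB\\
\hline
\end{tabular}
\end{table}

More snapshots delay the transition and reduce the loss, but do not remove it. The tolerance has a strong effect. For fixed $T$, $\delta=1/4$ gives $\beta_c=0.189$ and a largest loss of $7.23$ dB, while $\delta=1$ gives $\beta_c=0.953$ and $0.21$ dB. For fixed $T$, $\delta=1/2$ and a separation of two bins, Proposition~\ref{prop:close} shows that the largest loss is at least $3.01$ dB.

\section{Conclusion}

For well separated sinusoids in white Gaussian noise of known variance, the SNR needed for end-to-end CFAR detection is determined to first order by two conditions. The first, $J(s)\ge\ln N$, excludes peaks made by noise, and it is the one enforced by the EMNOMP threshold. The second, $J(s)-J(\rho^2s)\ge\ln K$, excludes weak targets that noise has displaced. Every detector must meet both, and the guarded GLRT meets them within any prescribed margin in polynomial time. The constants $D_0$ and $N_0$ in its analysis are large and have not been optimized, so its performance on short records remains to be studied. The exact limit at a fixed small separation is also open; Theorem~\ref{thm:converse} and Proposition~\ref{prop:close} give only a lower bound there.

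\end{document}
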